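# Safe Connectives for State Encodings in Translational Separation Logic Verifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A translational verifier encodes the states of a front-end separation logic into those of an intermediate verification language (IVL). The soundness framework of Ling, Dardinier, Arlt, and Müller requires translated assertions to keep their meaning and to be backward satisfiable. Separating conjunction, disjunction, existential quantification, and inductive predicates inherit these properties from their arguments under every encoding. We call such connectives *safe*.

We determine how far this list can be extended, for relational encodings into real fractional permissions and for affine, self-framing assertions. A connective may be any operation on assertions, definable or not. If IVL heaps may be infinite, the list is complete: every safe connective with at most continuum many arguments is a disjunction of separating conjunctions. If heaps and arities are finite, exactly one connective is missing, up to definability: the coinductive predicate !A = νP. A ∗ P.

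In both cases, every other connective either changes the meaning of some assertion or lets an incorrect method with an empty body verify. If encodings are restricted to functions, there are instead continuum many safe binary connectives.

## 1 Introduction

Verifiers built on an IVL such as Viper [3] translate a program and its specification, and then verify the translation. The two sides rarely share a state model, so the IVL can split resources in ways that the front-end cannot. Ling et al. [1] control these *spurious splits* with a condition on assertions called *backward satisfiability*.

Their framework is convenient because of a closure lemma [1, Lemma 1]. A front-end developer checks the requirements on atomic assertions. The lemma extends them to everything built with ∗, ∨, ∃, pure guards, and inductive predicates. Any other connective needs a new proof for each encoding. We ask which connectives could be added to the lemma.

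### 1.1 Challenge: Safe Connectives from Unsafe Ingredients

Ordinary conjunction cannot be added. Let the front-end states be the even-sized subsets of six locations, composed by disjoint union and encoded by full ownership. Write own(S) for ownership of at least S. For even-sized S, this assertion meets the requirements of [1]. Now consider:

```
method m()
  requires own(1,2,3,4,5,6)
  ensures  (own(1,2) ∧ own(2,3)) ∗ (own(4,5) ∧ own(5,6))
{ skip }
```

The IVL verifies this method by splitting the state into {1,2,3} and {4,5,6}. In the front-end, each conjunction needs four locations, so the postcondition is unsatisfiable.

Such examples do not settle the question, because a connective defined with ∧ can still be safe. We will see that the infinite conjunction

!A = A ∧ (A ∗ A) ∧ (A ∗ A ∗ A) ∧ ⋯

is safe whenever IVL heaps are finite. A complete answer must therefore treat all operations on assertions at once.

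### 1.2 State of the Art

Dardinier et al. [2] prove front-ends sound when the two state models coincide, in which case the question does not arise. Besides the closure lemma, Ling et al. [1] give two unsound translations involving magic wands. They note that universal quantification and iterated separating conjunction can also fail, and they justify a fragment of wands for one particular encoding. We know of no earlier result that bounds the whole class of safe connectives.

### 1.3 This Work

We work with the relational encodings of [1, §3.5] and with affine, self-framing assertions. Our contributions are:

1. Over arbitrary fractional heaps, the safe connectives with at most continuum many arguments are exactly the disjunctions of separating conjunctions (§3.5). This applies to the Viper model of [1] (§4.1).
2. Over finite fractional heaps, ! is safe. Together with ∗, ∨, true, and false, it generates all safe connectives of finite arity (§3.6, §4.2).
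3. Both classifications survive if backward satisfiability of the connective is replaced by soundness for methods of the shape above. A weaker condition would therefore admit no further meaning-preserving connective.
4. For encoding functions, there are continuum many safe binary connectives (§4.4).

These results concern connectives that work for *every* encoding. A fixed encoding may admit more. The proofs are given in full and have not been mechanized.

## 2 Overview: Tokens, Factories, and Coverings

***Tokens and factories.*** Let the front-end states be the finite and the cofinite sets of locations, and let A say that some location is fully owned. In the IVL, the full heap satisfies !A ∗ !A, since it splits into two infinite parts. In the front-end it does not, since one part of every split is finite.

As with counting permissions [7], each front-end state is either a finite collection of *tokens* or a *factory* from which finitely many tokens have been removed. Two factories cannot coexist. Hence, if a factory satisfies F(A) ∗ F(B), one of the two factors holds of finitely many tokens. This is where separating conjunctions come from in our classification.

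***Coverings.*** The witnesses of arbitrary assertions do not behave like tokens. One witness may satisfy several assertions, and a sum of witnesses may contain new ones. We therefore introduce *coverings*, which relate one heap with its assertions to another, and show that every meaning-preserving connective is preserved along them.

It then suffices to cover each heap by one whose witnesses are tokens. With infinite heaps, we attach a distinguishing marker to each witness. With finite heaps, we use a finite description of all ways to split the heap. There, arbitrarily small witnesses need separate treatment, and they give rise to !.

## 3 A Classification of Safe Connectives

### 3.1 Preliminaries

***Models.*** A *model* is a partial commutative monoid (M, ⊕, 0) that is cancellative and positive (a ⊕ b = 0 implies a = 0). We write a ≤ b if b = a ⊕ r for some r, and denote this r by b − a. The relation ≤ is a partial order. The set ↓c = {a : a ≤ c} is a model in which a sum is defined when it is at most c.

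An *assertion* is an upward closed subset of M. As usual, A ∗ B = {a ⊕ b : a ∈ A, b ∈ B}. This is an assertion contained in both A and B. We write ⊤ = A⁰ = M, Aⁿ⁺¹ = A ∗ Aⁿ, and !A = ⋂ₙ Aⁿ.

***Heaps.*** Fix a countably infinite set of locations and a nonempty set of values. A *heap* assigns to some locations a value and a real amount in (0,1]. The sum of two heaps adds amounts. It is defined if the values agree and no amount exceeds 1.

Let H be the model of all heaps and H_fin that of heaps with finite domain. The symbol 𝓗 stands for either. We write λX for X with its amounts scaled by λ, and |X| for the total amount of a finite heap.

We partition the locations into infinitely many infinite regions, identify each region with the set of all locations, and write heaps as tuples. Auxiliary locations in our constructions all hold one fixed value, so we give only their amounts.

***Encodings.*** The following are the requirements of [1, §3.5] for models in which all states are stable. We return to unstable states in §4.1.

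**Definition 1.** An *encoding* of M into 𝓗 is a relation a ∼ X, read "X represents a", such that:

- **(E1)** If a ⊕ b ∼ Z, then Z = X ⊕ Y with a ∼ X and b ∼ Y.
- **(E2)** If a ∼ X and a ⊕ b is defined, then some Y has b ∼ Y and a ⊕ b ∼ X ⊕ Y.
- **(E3)** Every a has a representative.

A pair (A, A′) of assertions on M and 𝓗 is *faithful* if:

- **(S)** If c ∼ Z, then c ∈ A iff Z ∈ A′.
- **(B)** If c ∼ X ⊕ Y and X ∈ A′, then c = a ⊕ b with a ∈ A and b ∼ Y′ for some Y′ ≥ Y.

Condition (S) is preservation of semantics. Condition (B) is generalized backward satisfiability, and we call its Y the *frame*. Taking Y = 0 in (B) gives the direction of (S) from Z to c. When checking faithfulness, we therefore check only (B) and the forward direction of (S).

### 3.2 Connectives

**Definition 2.** A *connective* F of arity I assigns an assertion F_M(A) on M to every model M and every family A = (Aᵢ), i ∈ I, of assertions on M. With all encodings into 𝓗 and all faithful families (A, A′) quantified universally, F is:

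- *invariant* if (F_M(A), F_𝓗(A′)) satisfies (S);
- *safe* if this pair is faithful;
- *skip-sound* if F is invariant and, for every faithful pair (P, P′) and every second faithful family (B, B′),

  P′ ⊆ F_𝓗(A′) ∗ F_𝓗(B′) implies P ⊆ F_M(A) ∗ F_M(B).

A failure of the last implication is a method as in §1.1. Its translation verifies, although the front-end logic proves {P} skip {Q} only when P ⊆ Q.

We assume neither that F is definable nor that it is monotone in its arguments. Translating F by some other IVL operation would gain nothing, because (S) for the identity encoding forces that operation to be F_𝓗.

Two connectives *agree over 𝓗* if they coincide on every (M, A) that has a faithful translation into 𝓗. This includes every (𝓗, A), and Definition 2 inspects no other values. By (S) and (E3), two invariant connectives agree as soon as they coincide on 𝓗.

We call the elements of I *colours*. An *exponent* is a finitely supported map k : I → ℕ ∪ {∞}. It is *finite* if it omits the value ∞. The *monomial* Aᵏ is the separating conjunction of k(i) copies of each Aᵢ, with !Aᵢ in their place when k(i) = ∞.

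A *!-polynomial* is a connective A ↦ ⋃{Aᵏ : k ∈ S} for a fixed set S of exponents. It is a *polynomial* if all k ∈ S are finite.

The first lemma is essentially the closure lemma of [1].

**Lemma 1 (Closure).** *Faithful pairs include (⊤, ⊤) and are closed under ∗ and arbitrary unions. Hence polynomials are safe, and safe connectives are skip-sound.*

*Proof.* For ⊤, take a = 0 and Y′ = X ⊕ Y. Unions are immediate. For A ∗ B, the forward direction follows from (E1).

For (B), let c ∼ X₁ ⊕ X₂ ⊕ Y with X₁ ∈ A′ and X₂ ∈ B′. Then c = a₁ ⊕ d with a₁ ∈ A and d ∼ X₂ ⊕ Y ⊕ R for some R. Applying (B) again gives d = a₂ ⊕ b with a₂ ∈ B and b ∼ Y′ ≥ Y ⊕ R.

Finally, if F is safe, then F(A) ∗ F(B) satisfies (S). Applying this to a representative of each c ∈ P gives skip-soundness. ∎

### 3.3 Transfer along Coverings

A *configuration* (X, A) consists of a heap X ∈ 𝓗 and a family A of assertions on 𝓗. It *satisfies F* if X ∈ F_𝓗(A). An invariant connective can see only the part of a configuration below X.

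**Lemma 2 (Locality).** *Let F be invariant and M = ↓X. Then (X, A) satisfies F iff X ∈ F_M(A|M), where A|M = (Aᵢ ∩ M). If an isomorphism φ : ↓X → ↓Y maps each Aᵢ ∩ ↓X onto Bᵢ ∩ ↓Y, then (X, A) satisfies F iff (Y, B) does.*

*Proof.* The graph of φ is an encoding of M. The pairs (Aᵢ ∩ M, Bᵢ) are faithful, since every split of φ(c) pulls back along φ. So (Y, B) satisfies F iff X ∈ F_M(A|M). The case where φ is the identity gives the first claim, and the second follows. ∎

**Definition 3.** A *covering* from (X, A) to (Y, B) assigns an assertion C(a) on 𝓗 to each a ≤ X, such that:

- **(C1)** Y ∈ C(X).
- **(C2)** C(a ⊕ b) ⊆ C(a) ∗ C(b) whenever a ⊕ b ≤ X.
- **(C3)** C(a) ⊆ Bᵢ whenever a ∈ Aᵢ.

A covering has no backward condition. To transfer F along it, we use two encodings that meet in the product of the two configurations.

**Lemma 3 (Transfer).** *Let F be invariant. If (X, A) satisfies F and has a covering to (Y, B), then (Y, B) satisfies F.*

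*Proof.* For every a ≤ X we have Y ∈ C(a) ∗ C(X − a) ⊆ C(a).

*Step 1: from X to the product.* Encode ↓X by letting a ∼ (a, Y₁, Y₂, …) when all Yⱼ ≤ Y, all but finitely many Yⱼ are empty, and some Yⱼ lies in C(a).

- For (E1), split a component Yⱼ ∈ C(a ⊕ b) by (C2), and give all the other Yₗ to a.
- For (E2), add b together with a copy of Y in an empty region.
- For (E3), use (a, Y, 0, …).

Let Aᵢ′ hold of (X₀, Y₁, Y₂, …) when X₀ ∈ Aᵢ and some Yⱼ ∈ Bᵢ. We claim that (Aᵢ ∩ ↓X, Aᵢ′) is faithful. The forward direction is (C3).

For (B), consider a split of a representative (c, Y₁, …) whose first part is in Aᵢ′. Its leading components give c = a ⊕ b with a ∈ Aᵢ. Take (b, Y₁, …) and put Y in one empty region. The result represents b and lies above the frame.

By Lemma 2 and invariance, (X, Y, 0, …) ∈ F_𝓗(A′). Below this heap, Aᵢ′ holds of (a, y, 0, …) iff

a ∈ Aᵢ and y ∈ Bᵢ.  (1)

*Step 2: from the product to Y.* Encode ↓Y by y ∼ (a, y, p), for all a ≤ X and all amounts 0 < p < 1 of one auxiliary location. Condition (E3) is clear. For (E1), use (a, y₁, p/2) ⊕ (0, y₂, p/2). For (E2), add (0, y₂, (1−p)/2).

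Let Bᵢ′ hold of (a, y, p) when y ∈ Bᵢ and, in addition, a ∈ Aᵢ or p > 0. Then (Bᵢ ∩ ↓Y, Bᵢ′) is faithful. The forward direction holds because representatives have p > 0. For (B), the middle components of the split give y = y₁ ⊕ y₂ with y₁ ∈ Bᵢ, and (a, y₂, p) lies above the frame.

Below (X, Y, 0), the assertion Bᵢ′ is again given by (1). By Lemma 2, (X, Y, 0) ∈ F_𝓗(B′). By upward closure, (X, Y, ½) ∈ F_𝓗(B′). This heap represents Y, so invariance and Lemma 2 show that (Y, B) satisfies F. ∎

For each exponent k, fix a *generic configuration* (T_k, G). For each finite k(i), the heap T_k fully owns k(i) auxiliary locations of colour i, and Gᵢ says that one of them is fully owned. For k(i) = ∞, let Gᵢ = ⊤. We say that F *accepts* k if this configuration satisfies F.

**Lemma 4 (Accepted monomials).** *Let F be invariant and accept k. Suppose that !Bᵢ ⊆ !Bᵢ ∗ !Bᵢ whenever k(i) = ∞. Then Bᵏ ⊆ F_𝓗(B).*

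*Proof.* Let Y ∈ Bᵏ. For a ≤ T_k, let C(a) be the separating conjunction of one Bᵢ for each location of colour i that a fully owns, and one !Bᵢ for each i with k(i) = ∞.

Conditions (C1) and (C3) are immediate. The locations fully owned by a and by b are disjoint, and all are fully owned by a ⊕ b. Together with the hypothesis on !Bᵢ, this gives (C2). Apply Lemma 3. ∎

### 3.4 Extracting a Monomial

Consider a heap Z and a set of nonempty heaps t ≤ Z, called *tokens*. Each token has a colour and is either *solid* or *liquid*. A *piece* of t is a heap λt, where λ = 1 if t is solid and 0 < λ ≤ 1 if t is liquid.

A *combination* is a finite sum of pieces that is at most Z. Collecting terms, we write it as m = Σ λₜt, and say that t *occurs* in m if λₜ > 0.

**Definition 4.** These data form a *token system* if:

- **(T1)** No solid token t has t ⊕ t ≤ Z.
- **(T2)** If a piece λt is below a combination Σ λᵤu, then λ ≤ λₜ.

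The configuration of the system is (Z, B), where Bᵢ consists of the heaps above some piece of colour i. The *exponent* k of a combination has k(i) = ∞ if a liquid token of colour i occurs in it. Otherwise, k(i) is the number of solid tokens of colour i that occur.

By (T2), removing a piece from a combination above it leaves a combination. By iteration, if m ≤ m′ are combinations, then so is m′ − m.

We now build the factory front-end of §2. This is the only step that needs more than invariance.

**Lemma 5 (Extraction).** *If F is skip-sound and the configuration of a token system satisfies F, then F accepts the exponent of some combination.*

*Proof.* Let ω = (Z, Z, 1), where the last component is one fully owned auxiliary location. Let M consist of the heaps

(m, m′, 0) and (Z − m, Z − m′, 1), for combinations m and m′.

This set contains 0 and ω, and it is closed under the sums defined in ↓ω:

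- Two heaps of the first kind add to one of the first kind.
- Two heaps of the second kind cannot be added.
- In the mixed case, n ⊕ (Z − m) ≤ Z implies n ≤ m, and the sum is Z − (m − n).

So M is a model, and its inclusion in 𝓗 is an encoding.

Let Lᵢ say that the first component is in Bᵢ, and Rᵢ that the second is. Let P′ be the set of heaps above ω. Pair each of these assertions with its restriction to M, so that (S) holds by definition. For P′, condition (B) concerns only the split ω ⊕ 0, and so it holds.

To check (B) for Lᵢ, let c = X ⊕ Y ∈ M with X ∈ Lᵢ. Then X ≥ (p, 0, 0) for a piece p of colour i. Both (p, 0, 0) and c − (p, 0, 0) lie in M. For the latter, use (T2) if c is of the first kind. If c is of the second kind, then p ≤ Z − m, so m ⊕ p is a combination. Since c − (p, 0, 0) ≥ Y, condition (B) holds. The case of Rᵢ is symmetric.

By Lemma 2, (Z, 0, 0) ∈ F_𝓗(L) and (0, Z, 0) ∈ F_𝓗(R). Hence P′ ⊆ F_𝓗(L) ∗ F_𝓗(R). Skip-soundness gives ω = x ⊕ y with x ∈ F_M(L|M) and y ∈ F_M(R|M).

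One of x and y is of the first kind. The two cases are symmetric, so let x = (m, m′, 0). By invariance, (x, L) satisfies F.

Let k be the exponent of m. Match the locations of T_k, respecting colours, with the solid tokens of m whose colour has finite exponent. For a ≤ x, let C(a) assert full ownership of the locations matched with tokens below the first component of a. This is a covering from (x, L) to the generic configuration:

- (C1) is clear.
- (C2) holds because, by (T1), no solid token lies below the first components of both summands.
- For (C3), a piece of colour i below the first component of a belongs to a token occurring in m, by (T2). Either k(i) = ∞ and Gᵢ = ⊤, or this token is solid and matched.

By Lemma 3, F accepts k. ∎

### 3.5 Arbitrary Heaps

A *purification* of (X, A) is a token system together with a covering from (X, A) to its configuration, such that X ∈ Aᵏ for the exponent k of every combination.

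There may be continuum many witnesses to distinguish but only countably many locations. We distinguish them by pairwise incomparable permission amounts.

**Lemma 6 (Purification).** *If I has at most continuum many elements, every configuration over H has a purification with only solid tokens.*

*Proof.* The set W = {(i, a) : a ≤ X, a ∈ Aᵢ} has at most continuum many elements. Choose an injection τ : W → (½, 1). Let Z consist of X in the first region, together with full ownership of infinitely many *columns*, each a pair of auxiliary locations.

For each column and each w = (i, a) ∈ W, create a solid token of colour i. It holds a in the first region and the amounts (τ(w), 3/2 − τ(w)) in that column.

Both amounts exceed ½. So (T1) holds, and a combination has at most one token in each column. If the token for w in some column is below a combination, that combination has a token for some w′ in the same column. Comparing the two amounts gives τ(w) ≤ τ(w′) and τ(w) ≥ τ(w′). Thus w = w′, which proves (T2).

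The first components of the tokens in a combination sum to at most X. Hence X ∈ Aᵏ for its exponent k.

Finally, let C(a) say that the first component is at least a and that infinitely many columns are fully owned. Conditions (C1) and (C3) are immediate. Condition (C2) holds because an infinite set splits into two infinite sets. ∎

**Theorem 1 (Arbitrary heaps).** *Let F have at most continuum many arguments. For encodings into H, the following are equivalent:*

*(a) F is safe.*

*(b) F is skip-sound.*

*(c) F agrees with a polynomial.*

*Proof.* Lemma 1 gives (c) ⇒ (a) ⇒ (b). Assume (b), and let S be the set of finite exponents that F accepts. By Lemma 4, Aᵏ ⊆ F_H(A) for all k ∈ S.

Conversely, let X ∈ F_H(A), and purify (X, A) by Lemma 6. By Lemma 3, the configuration of the token system satisfies F. By Lemma 5, some combination has an exponent k ∈ S, and X ∈ Aᵏ by the definition of purification.

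So F coincides on H with the polynomial given by S. Both are invariant, so they agree. ∎

### 3.6 Restriction to Finite Heaps

The second example of §2's kind needs an infinite heap. In a finite heap, a sufficiently small witness can be repeated arbitrarily often, and this makes ! safe.

**Lemma 7 (Replication).** *Over H_fin:*

1. *For every heap Z and assertion A, there is δ > 0 such that every a ≤ Z with a ∈ A and |a| < δ lies in !A.*
2. *For n ≥ 1, !A₁ ∩ ⋯ ∩ !Aₙ = !A₁ ∗ ⋯ ∗ !Aₙ. In particular, !A = !A ∗ !A.*
3. *The connective ! is safe.*

*Proof.* (1) Call D ⊆ dom Z *small* if A contains heaps a ≤ Z with domain exactly D and with |a| arbitrarily close to 0. If X ≤ Z and dom X contains a small set, then X ∈ !A. Indeed, for each n, some such a has n copies fitting below X.

There are finitely many subsets of dom Z. Hence there is δ > 0 such that each a ≤ Z in A whose domain is not small has |a| ≥ δ. This δ proves (1).

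(2) Let X ∈ !A and take Z = X above. For N > |X|/δ, one of the N summands witnessing X ∈ Aᴺ has total amount below δ, so its domain is small. Since λX has the same domain as X, we get λX ∈ !A for 0 < λ ≤ 1. Dividing a heap into n equal parts now proves the inclusion from left to right. The other inclusion always holds.

(3) Let (A, A′) be faithful. Condition (S) for ! follows from (S) for each power.

For (B), let c ∼ Z = X ⊕ Y with X ∈ !A′. Choose δ for Z and A′, and let N > |Z|/δ. Since X ∈ (A′)ᴺ, Lemma 1 gives c = a ⊕ b with a ∈ Aᴺ and b ∼ Y′ ≥ Y.

By (E1), a has a representative U ≤ Z, and U ∈ (A′)ᴺ by (S). One of its N summands has total amount below δ, so U ∈ !A′. By (S) for !, we conclude that a ∈ !A. ∎

A finite heap can still be split in continuum many ways. To purify it, we record these splits in a finite term and turn the leaves of that term into tokens.

**Lemma 8 (Finite purification).** *If I is finite, every configuration (X, A) over H_fin has a purification over H_fin.*

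*Proof.* Choose one δ as in Lemma 7(1) for X and all Aᵢ. Call a ≤ X *light* if |a| < δ, and *heavy* otherwise.

*Terms.* Terms are built from letters i and !i, for i ∈ I, using ∗ and conjunctions of finite sets of terms. The empty conjunction is ⊤. We write η[A] for the value of a term η when i means Aᵢ and !i means !Aᵢ. For E ⊆ I, let !E be a fixed separating conjunction of the letters !i with i ∈ E, where !∅ = ⊤.

For a ≤ X and E ⊆ I, let θ(a, E) be the conjunction of the following terms:

- (α) i, for each i ∉ E with a ∈ Aᵢ;
- (β) θ(b, E) ∗ θ(c, E), for all heavy b and c with b ⊕ c ≤ a;
- (γ) θ(b, E′) ∗ !(E′∖E), for all E′ ⊋ E and b ⊕ c ≤ a such that c ∈ !Aᵢ for every i ∈ E′∖E.

Each recursive call lowers the rank ⌊|a|/δ⌋ + |I∖E|. By induction, pairs of bounded rank yield only finitely many distinct terms. So every conjunction is finite, and θ is well defined. We use three facts:

- (i) If b ≤ a, every conjunct of θ(b, E) is a conjunct of θ(a, E).
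- (ii) a ∈ θ(a, E)[A]. This follows by induction, using Lemma 7(2) for (γ).
- (iii) If c is light and E contains every i with c ∈ Aᵢ, then θ(c, E) = ⊤, since no clause applies.

*Tokens.* Consider the syntax tree of θ = θ(X, ∅), and call its letter occurrences *leaves*. Two leaves *conflict* if their lowest common ancestor is a conjunction. Create one private location for each leaf and one shared location for each conflicting pair. Let Z fully own all these locations.

The token of a leaf fully owns its private location and the locations of its conflicts. A leaf i gives a solid token of colour i, and a leaf !i gives a liquid one. Condition (T1) is clear, and (T2) follows by comparing amounts at the private location. Let (Z, B) be the resulting configuration.

For a subterm occurrence η, let Z_η fully own the locations used by the leaves of η. We claim that Z_η ∈ η[B]. This holds at a leaf i by definition, and at a leaf !i by dividing its token into equal pieces. At a conjunction it follows from upward closure. At ∗, no leaf on one side conflicts with a leaf on the other, so the two heaps are disjoint. Thus Z ∈ θ[B].

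*The covering.* In this part, all terms are evaluated at B. Define

C(a) = ⋃ { θ(a, E) ∗ !E : E ⊆ I }.

Taking E = ∅ gives (C1). For (C3), use the factor !E if i ∈ E, and clause (α) otherwise.

For (C2), fix E and b ⊕ c ≤ X. If b and c are heavy, clause (β) and !E = !E ∗ !E give

θ(b ⊕ c, E) ∗ !E ⊆ C(b) ∗ C(c).

Otherwise, say c is light, and put E′ = E ∪ {i : c ∈ Aᵢ}. By the choice of δ, c ∈ !Aᵢ for all i ∈ E′∖E. Using (i) if E′ = E, and (γ) otherwise, we get

θ(b ⊕ c, E) ∗ !E ⊆ θ(b, E′) ∗ !E′ = (θ(b, E′) ∗ !E′) ∗ !E′.

The first factor is contained in C(b). By (iii), the second is contained in C(c).

*Exponents.* Fix a combination with exponent k, and let s be the set of leaves whose tokens occur in it. If two leaves of s conflict, both are liquid, because a solid token exhausts the shared location.

For a subterm occurrence η, let Π_η be the separating conjunction of the letters at the leaves of s within η, evaluated at A. We show by induction that η[A] ⊆ Π_η.

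Leaves and ∗ are immediate. So is a conjunction in which at most one conjunct contains leaves of s. If several conjuncts do, every leaf of s within η conflicts with another, so all of them are liquid. By induction, η[A] is then contained in !Aᵢ for each such leaf !i, and Lemma 7(2) gives the claim.

By (ii), X ∈ θ[A] ⊆ Π_θ ⊆ Aᵏ, where the last inclusion drops factors. ∎

**Theorem 2 (Finite heaps).** *Let F have finitely many arguments. For encodings into H_fin, the following are equivalent:*

*(a) F is safe.*

*(b) F is skip-sound.*

*(c) F agrees with a !-polynomial.*

*Moreover, ! agrees with no polynomial.*

*Proof.* Lemmas 1 and 7(3) give (c) ⇒ (a) ⇒ (b). Assume (b), and let S be the set of all exponents that F accepts. By Lemma 7(2), Lemma 4 applies to every k ∈ S.

Conversely, if (X, A) satisfies F, then Lemmas 8, 3, and 5 give k ∈ S with X ∈ Aᵏ. So F coincides on H_fin with the !-polynomial given by S. Both are invariant, so they agree.

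A unary polynomial is either false or Aⁿ for some n. The connective ! is not false, since !⊤ = ⊤. It is not Aⁿ, since the generic configuration for n satisfies Aⁿ but not Aⁿ⁺¹. ∎

Over H_fin, Lemma 7(2) gives !A ⊆ A ∗ !A. Every P with P ⊆ A ∗ P is contained in each Aⁿ. Hence !A is the greatest fixed point νP. A ∗ P. By (S), the same holds for every front-end assertion with a faithful translation into H_fin.

## 4 Applications of the Classification

### 4.1 Viper State Model

The Viper states of [1, §4.1] are pairs (h, π) of a partial valuation and a permission mask, both possibly infinite. They may hold values without permission. For a fixed store, the stable states form H, and the monotone self-framing assertions correspond to the assertions on H. Each of our models is an IDF algebra in the sense of [1], with core and unit 0 and all states stable.

In each encoding constructed in Lemmas 2, 3, and 5, all representatives agree with a single total valuation h₀. Extend such an encoding by relating a to (h, π) whenever h ⊆ h₀ and the stabilization of (h, π) represents a.

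Conditions (E1)–(E3) persist, since all these valuations are compatible. The two stability requirements of [1, §3.5] hold by construction. Faithful pairs remain faithful: stabilize the given split, apply (B), and give the resulting Y′ the valuation h₀. Conversely, (S) and (B) for the extended relation restrict to stable states, by stabilizing Y′.

The proof that F_H is a polynomial uses no other encodings. So any connective that preserves the requirements of [1, §3.5], and has at most continuum many arguments, is a polynomial on stable Viper states and self-framing arguments.

### 4.2 Completeness of the Built-In Grammar

If k ≤ k′ pointwise, the monomial for k′ entails that for k. For finite I, Dickson's lemma says that every subset of (ℕ ∪ {∞})ᴵ lies above finitely many of its elements. Hence every polynomial of finite arity is a finite expression in ∗, ∨, true, and false. For !-polynomials, one adds !.

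For infinite I, the arguments form a parameterized predicate A(i). Suppose the front-end has sequences over I and a pure test S(s) saying that the multiset of s belongs to S. The polynomial is then ∃s. S(s) ∗ Prod(s), with the inductive predicate

Prod(s) = (s = []) ∨ (s ≠ [] ∗ A(head s) ∗ Prod(tail s)).

Given these pure ingredients, the grammar of [1] expresses every connective in Theorem 1.

### 4.3 Restricted Wands and Conjunctions

One might hope to obtain a safe wand by restricting its semantics, as Dardinier et al. [9] do to make wands combinable. One might also use a wand only next to its antecedent. The classification excludes both.

**Corollary 3.** *Let F be a binary connective that is safe for 𝓗. The following hold on 𝓗.*

1. *If A ∗ F(A, B) ⊆ B for all A and B, then F(A, B) ⊆ B for all A and B.*
2. *If F(A, B) ⊆ A ∩ B for all A and B, then F(A, B) ⊆ A ∗ B for all A and B.*

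*Proof.* By Theorem 1 or 2, F is a union of monomials. Under either hypothesis, taking A = ⊤ and B = ∅ shows that each monomial has a factor B or !B. Under the second, each also has a factor A or !A, by symmetry. ∎

Thus a safe connective that supports modus ponens already entails its conclusion. Likewise, A ∗ (A −∗ B) is unsafe. It entails A ∩ B, but for A = B it equals A, which need not entail A ∗ A.

### 4.4 State Encoding Functions

The basic framework of [1, §3.3] uses functions e that preserve addition and subtraction. For our models, these are the additive functions for which e(a) ≤ e(c) implies a ≤ c. Their graphs are encodings. By cancellation, (B) then says that every X ∈ A′ below some e(c) lies above e(a) for some a ∈ A.

Such functions preserve minimal witnesses, and a connective can exploit this.

**Theorem 4 (Functions).** *There are continuum many binary connectives, pairwise different on H_fin, that preserve faithfulness under all such functions into H or H_fin.*

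*Proof.* Fix S ⊆ ℕ. Call a a *generator* for (A, B) if a is minimal in A and a ∈ Bⁿ ∖ Bⁿ⁺¹ for some n ∈ S. Let F^S(A, B) be the upward closure of the generators.

Let (A, A′) and (B, B′) be faithful. If X ≤ e(c) is minimal in A′, then (B) and (S) give X = e(a) for some a ∈ A. This a is minimal in A, because e is an order embedding.

Conversely, let a be minimal in A and let Y ≤ e(a) lie in A′. Then e(b) ≤ Y for some b ∈ A. So b ≤ a, whence b = a and Y = e(a). Thus e(a) is minimal in A′.

By Lemma 1, all powers of B satisfy (S). So the generators for (A′, B′) below e(c) are exactly the images of the generators for (A, B) below c. This gives (S) and (B) for F^S.

Finally, let T fully own n locations. Let A hold above T, and let B say that one of these locations is fully owned. Then T ∈ F^S(A, B) iff n ∈ S. ∎

No countable language defines all these connectives. By §4.2, all but countably many of them become unsafe when functions are generalized to relations.

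## 5 Related Work

The encodings, backward satisfiability, and the closure lemma are due to Ling et al. [1], as is the use of empty methods to exhibit unsoundness. They also argue that an assertion violating backward satisfiability causes unsoundness if the front-end can express the relevant bound and frame. Lemma 5 constructs the front-end and uses a second copy of the connective as the frame.

Loitzl, Mück, and Sammler [6] meet a similar boundary when embedding one separation logic in another. Their embedding commutes in only one direction with universal quantifiers, wands, and the persistence modality.

The form of our question, and the word *safe*, come from van Benthem's characterization of the first-order program operations that are safe for bisimulation [4]. Hollenberg [5] extended it to monadic second-order logic. Those results concern definable operations on transition systems, whereas ours concern arbitrary operations and a fixed target model. Brotherston and Villard [10] use bounded morphisms of resource models to prove undefinability results. Such morphisms match every split of the target, so spurious splits do not arise there.

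Several ingredients of our constructions are borrowed. Tokens and factories come from permission accounting [7, 8]. The even-sized subsets in §1.1 are a standard example in quantum logic. Building a conflict graph from the syntax of a term follows the idea of coherence spaces, and the notation ! comes from the same source [11].

## 6 Conclusion and Future Work

For relational encodings and affine, self-framing assertions, the closure lemma of Ling et al. is optimal over arbitrary fractional heaps, for up to continuum many arguments. Over finite heaps and for finite arity, it can be extended by the coinductive predicate ! and by nothing independent of it. Both limits hold even if backward satisfiability of the connective is weakened to soundness for empty methods.

We leave open the classification for infinitely many arguments over finite heaps, for arguments that are not self-framing, and for individual encodings such as that of rational into real permissions.
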